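# Entropy and replica symmetry breaking of Nash equilibria in service systems of large capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the service provision game of Altarelli, Braunstein and Dall'Asta, selfish users choose among service units of limited capacity. Its Nash equilibria were counted by the non-rigorous, replica symmetric cavity method. We analyze random instances with fixed mean user degree and any finite joint law of integer weights and values, with at least two values. The number $\kappa$ of users per unit is a large constant, and the capacity per user avoids finitely many exceptional values.

We determine the entropy of the equilibria at every utility, to leading order in $\kappa$. When the resulting variational problem makes saturated and open units coexist, the equilibria form a spin glass. The next term of the free entropy, of order $\kappa^{-1/2}$, is the ground state energy of an explicit mixed spin model, and replica symmetry is broken for every sufficiently large fixed $\kappa$. In an interval of capacities, coexistence holds for the nearly optimal equilibria of every such ensemble. It also holds for the uniform measure on all equilibria, in an interval of capacities, if weights are equal or increase with values.

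## Introduction

A wireless access point, a file server or a clinic can accept only a limited load. When users are free to choose among several such units, each takes the best one that still has room. Very many assignments are stable in this sense, and their social value varies widely. The best and worst cases say little about this multitude. One would like to know how many equilibria there are at each utility, and how they are organized.

Altarelli, Braunstein and Dall'Asta [1] posed these questions for the *service provision game*. They wrote the equilibria as the solutions of a constraint satisfaction problem and computed entropy curves by Belief Propagation. This method rests on *replica symmetry*, the assumption that distant parts of a random equilibrium are nearly independent. The assumption looks harmless here, since one greedy pass through the users produces an equilibrium.

We study the random ensemble of [1] with fixed mean user degree. The number $M$ of units tends to infinity, while the number $\kappa$ of users per unit is large and fixed. Excluding finitely many values of the capacity per user, we prove three results.

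1. A finite-dimensional variational formula gives the entropy at every utility, up to an error that vanishes as $\kappa\to\infty$. It includes the non-concave parts and the gaps of the curve (Theorem 1).
2. Suppose that the formula selects a fraction of saturated units strictly between 0 and 1, which we call *coexistence*. Then the next term has order $\kappa^{-1/2}$ and is given by a Parisi formula (Theorem 2).
3. Under coexistence, replica symmetry fails for all large $\kappa$. The indicator that a unit is saturated has mean variance at least $c/\sqrt\kappa$. Observing a bounded number of other units, chosen at random, lowers this to $O(\log\kappa/\kappa)$ (Theorem 3).

Proposition 8 shows that every ensemble has a coexistence region. For equal or perfectly correlated weights and values, the uniform measure lies in it when the total capacity slightly exceeds the largest possible demand.

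The mechanism is entropic. A saturated unit frees its neighbours to sit at worse units, so the number of equilibria depends on which units are saturated. This dependence is random and has size $\sqrt\kappa$ per unit. The saturated set therefore behaves like a spin glass at temperature $\kappa^{-1/2}$, even when all equilibria have the same weight.

## Related Work

Congestion games with capacities were studied in [2], and the worst-case comparison of equilibria goes back to [3]. The cavity method [4] was applied to equilibria of network games in [5] and to the present game in [1]. We know of no earlier rigorous computation of the entropy of this game.

Dembo, Montanari and Sen [6] showed that extremal cuts of sparse graphs of large degree are governed by a Gaussian ground state. Their comparison was extended to hypergraphs, unbalanced cuts and Boolean constraints in [7, 8, 9], and we use it in Theorem 2. In those works the objective is given as a sum of local terms. Here it must first be extracted from a counting problem with hard constraints. The Gaussian problem is evaluated with H.-B. Chen's version of the Parisi formula [10].

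Replica symmetry breaking is known for a broad class of symmetric sparse models, where it can be detected by comparison with the annealed free energy [11]. It is also known for the Sherrington–Kirkpatrick model in a field [12]. A recent preprint [13] proves the Mézard–Parisi formula for a class of even diluted Ising models. These results do not cover the present game, which has hard constraints of large arity and no symmetry between the states of a unit.

Our proof compares two scales of fluctuation directly. They correspond to the laws $1-\langle q\rangle\asymp T$ and $1-q_{\rm EA}\asymp T^2$ of the physics literature, the second due to Thouless, Anderson and Palmer [14]. We also use the pinning argument of [15, 16] and a peeling argument of the kind used in [17].

## The model

### 1. The service provision game

An instance is a bipartite graph between $N$ users and $M$ units of capacity $C$. Each edge $(ua)$ carries a *mark* $(v_{ua},w_{ua})$, consisting of a value and a weight. In an *assignment* $x$, each user is either served by one neighbour or is disconnected and receives value 0. Let $U(x)$ be the total value and $L_a(x)$ the total weight served by $a$. Unit $a$ is *available* to a neighbour $u$ that it does not serve if $L_a+w_{ua}\le C$. An assignment is an *equilibrium* if no load exceeds $C$ and no user strictly prefers an available unit.

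Fix $d,\rho>0$ and a law $\nu$ on finitely many pairs of positive integers, with at least two distinct values $v$. Edges are present independently with probability $d/M$, and marks are independent with law $\nu$. We take
$$N=\kappa M+O(1),\qquad C=\lfloor\rho\kappa\rfloor,\qquad \delta=\frac{\log\kappa}{\kappa}.$$
The symbols $o(\cdot)$ and "whp" (with high probability) refer to $M\to\infty$ with $\kappa$ large and fixed. Positive constants $c,K$ may change from line to line. They never depend on $\kappa$, $M$ or the sequence $N(M)$. User $u$ has neighbourhood $\partial u$ and degree $k_u$. A user of degree one is a *leaf*.

A *pattern* is a vector $\sigma\in\{0,1\}^M$. Units with $\sigma_a=1$ are *saturated*, the others are *open*, and $p(\sigma)$ is the saturated fraction. The pattern of an equilibrium is
$$\sigma_a(x)=\mathbb 1[L_a(x)>C-w_{\max}].$$
A choice of a user, possibly disconnection, is *allowed* by $\sigma$ if its value is at least that of each of her open neighbours. Three facts follow from the definitions.

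* **(E1)** In an equilibrium $x$, every choice is allowed by $\sigma(x)$.
* **(E2)** If all choices are allowed by $\sigma$, no load exceeds $C$, and $L_a>C-w_{\min}$ whenever $\sigma_a=1$, then the assignment is an equilibrium.
* **(E3)** If a new user joins an equilibrium and takes her best available unit, if any, the result is an equilibrium.

Fix a smooth concave function $g:\mathbb R\to\mathbb R$, and give an assignment the weight
$$W(x)=\exp\{\kappa M\,g(U(x)/\kappa M)\}.$$
Let $Z$ be the total weight of the equilibria. Let $\mathcal G=W/Z$ be the resulting measure on equilibria, with average $\langle\cdot\rangle$. The choice $g=0$ gives the uniform measure, and $g(y)=\mu y$ gives the tilted measures of [1]. A sharply peaked $g$ selects a utility level.

### 2. The variational problem

The *type* of a user is the list $(v_j,w_j,\sigma_j)_{j\le k}$ describing her neighbours. Under $\mathbb E_p$, the degree $k$ is Poisson($d$), the marks have law $\nu$ and the labels $\sigma_j$ are Bernoulli($p$), all independently. Disconnection is the choice $j=0$, with $v_0=w_0=0$. For multipliers $\mu,\lambda_1\in\mathbb R$ and $\lambda_0\ge0$, put
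$$z=\sum_{j\text{ allowed}}e^{\mu v_j-\lambda_{\sigma_j}w_j},\qquad \Psi=\mathbb E_p\log z+\rho\,[\lambda_0(1-p)+\lambda_1p],$$
and define
$$s(p,y)=\inf_{\mu,\lambda_0,\lambda_1}(\Psi-\mu y),\qquad s(y)=\max_{0\le p\le1}s(p,y),\qquad \Phi=\max_{p,y}\,[s(p,y)+g(y)].\tag{1}$$
The function $s(p,y)$ is upper semicontinuous. Let $\mathcal K$ be the compact set of values of $p$ that occur in maximizers for $\Phi$. **Coexistence** means $\mathcal K\subset(0,1)$.

A *policy* $\pi$ gives each type a probability law on its allowed choices, without regard to the order of the list. Under $\mathbb E_p$ it has a mean entropy $h$, a mean value $Y$, and mean loads $\Lambda_1$ and $\Lambda_0$ on saturated and open units. The pair $(p,\pi)$ is *feasible* if
$$\Lambda_1=\rho p,\qquad \Lambda_0\le\rho(1-p).$$
We have $\mathbb E_p\log z=\max_\pi(h+\mu Y-\lambda_0\Lambda_0-\lambda_1\Lambda_1)$. The maximum is attained by the *Gibbs policy*, whose probabilities are proportional to the terms of $z$. Policies form a compact convex set on which these functionals are continuous and concave. The minimax theorem therefore gives
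$$s(p,y)=\max\{h:\ (p,\pi)\text{ feasible},\ Y=y\}.\tag{2}$$
In particular, $s$ is either nonnegative or $-\infty$.

Let $\ell(p)=\max_\pi\Lambda_1/p$. The maximum is attained by taking the heaviest allowed saturated unit. This rule does not depend on $p$, so $\ell$ is analytic on $[0,1]$. Call $\rho$ **regular** if $\rho\ne\ell(1)$ and $\rho$ is not a critical value of $\ell$ on $(0,1)$. All but finitely many $\rho$ are regular.

### 3. Example

A user with two neighbours couples their states. Take $\lambda_0=0$ and $\lambda_1=\lambda$. Write $z_{ij}$ for her value of $z$ when the labels are $i,j$, and set
$$J=z_{11}z_{00}-z_{10}z_{01}.$$
Choose marks $(v,w)$ and $(v',w')$ with $v>v'$, and put $B=e^{\mu v'}$ and $\alpha=e^{-\lambda w'}$.

If she has these two marks, then $z_{00}=z_{01}=e^{\mu v}$ and $z_{11}-z_{10}=1+B\alpha-B$. Hence $J=e^{\mu v}[1-B(1-\alpha)]$.

If both her marks are $(v',w')$, then $z_{00}=2B$, $z_{01}=z_{10}=B(1+\alpha)$ and $z_{11}=1+2B\alpha$. Hence $J=B[2-B(1-\alpha)^2]$.

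Both expressions can vanish only if $\alpha=-1$, which is impossible. So for $(\mu,\lambda)$ in a compact set,
$$\text{some pair of marks has }|J|\ge c.\tag{3}$$

## Methods

### 1. Optimal policies

Call a feasible pair *interior* if every allowed choice has positive probability, and either $p=1$ or $\Lambda_0<\rho(1-p)$.

**Lemma 1.** *Let $\rho$ be regular and let $(p,\pi)$ be feasible.*

*(a) If $\Lambda_0=\rho(1-p)$, some feasible pair $(1,\pi')$ has the same $Y$ and at least the same $h$.*

*(b) Suppose $0<p<1$, $\Lambda_0<\rho(1-p)$ and $\ell(p)=\rho$. Then for small $t>0$ some interior pair has value $Y+O(t)$ and entropy at least $h+ct\log(1/t)-Kt$.*

*(c) For every $\varepsilon>0$, some interior pair has value within $\varepsilon$ of $Y$ and entropy at least $h-\varepsilon$.*

*Proof.* (a) At $p=1$ all choices are allowed. Let each user draw fictitious Bernoulli($p$) labels and follow $\pi$. The total load is $\rho$, and averaging does not decrease entropy.

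(b) Here $\pi$ maximizes the saturated load for every type, so $\Lambda_1(p',\pi)=p'\ell(p')$ for all $p'$. Mix $\pi$ with a fraction $t$ of the uniform policy. Since $\ell'(p)\ne0$, the implicit function theorem restores $\Lambda_1=\rho p'$ at some $p'=p+O(t)$. Each type keeps at least a fraction $1-t$ of its entropy. Leaves at saturated units had entropy zero, and gain at least $ct\log(1/t)$. The change of $p$ costs $O(t)$.

(c) By (a) we may assume $p=1$ or $\Lambda_0<\rho(1-p)$. If $p=0$, mix in a little of the uniform policy. If $p>0$ and $\ell(p)=\rho$, then $p<1$ by regularity, and (b) applies.

Otherwise $\ell(p)>\rho$. Every user has an allowed choice that is not a saturated unit. So as $\lambda_1$ runs over $\mathbb R$, the load $\Lambda_1$ of a Gibbs policy runs over $(0,p\ell(p))$. Mix in a little of a Gibbs policy with $\Lambda_1=\rho p$. ∎

Suppose now that $0<p<1$ and $\ell(p)>\rho$, and consider Gibbs policies with $\lambda_0=0$ and $\lambda_1=\lambda$. The derivative $-\partial_\lambda\Lambda_1$ is a mean variance and is positive. So the equation $\Lambda_1=\rho p$ determines $\lambda$ as a smooth function of $(p,\mu)$. The corresponding $Y$ is the derivative of the convex function $\mu\mapsto\min_\lambda\Psi$. Hence $\mu-g'(Y)$ has slope at least one in $\mu$, and has a unique zero.

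We obtain smooth functions $\mu(p),\lambda(p)$ and a Gibbs policy $\pi_p$, of mean value $y_p$, such that
$$\Lambda_1=\rho p,\qquad \mu(p)=g'(y_p).\tag{4}$$
Since $g$ lies below its tangent at $y_p$, the policy $\pi_p$ is the unique maximizer of $h+g(Y)$ under the single constraint $\Lambda_1=\rho p$. The maximum is
$$\varphi(p)=\mathbb E_p\log z+\lambda(p)\rho p-\mu(p)y_p+g(y_p).$$

**Lemma 2.** *Let $\rho$ be regular and assume coexistence. There is a finite union $P\subset(0,1)$ of closed intervals, containing $\mathcal K$ in its interior, on which $\ell(p)>\rho$ and $(p,\pi_p)$ is interior. On $P$ we have $\varphi\le\Phi$, with equality exactly on $\mathcal K$.*

*Proof.* Let the feasible pair $(p,\pi)$ maximize $h+g(Y)$. Lemma 1(a) and coexistence give $\Lambda_0<\rho(1-p)$. Lemma 1(b) then gives $\ell(p)>\rho$. The problem in $\pi$ is concave, so the slack constraint can be dropped, and $\pi=\pi_p$. Both strict inequalities persist near the compact set $\mathcal K$. The last assertion follows from (2). ∎

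### 2. Estimates on the graph

A bar denotes an average over the $M$ units.

**Lemma 3.** *Whp the following hold for every set $B$ of units:*
$$\sum_{u:\,\partial u\cap B\ne\emptyset}k_u\le K\kappa|B|+M,\tag{5}$$
$$\sum_u(|\partial u\cap B|-1)_+\le K\kappa|B|^2/M+M.\tag{6}$$
*Moreover, for every pair of marks, every $t\in[0,1]$ and every $\omega\in\{0,\pm1\}^M$ with at most $tM$ nonzero entries,*
$$\Big|\sum_{u}\omega_a\omega_b\Big|\le KN\big(\delta^{1/2}(t+\delta)^{3/2}+\bar\omega^2\big),\tag{7}$$
*where the sum is over users with $\partial u=\{a,b\}$ and that pair of marks.*

*Proof.* Users are independent. The contribution of one user has exponential moment at most $1+K|B|/M$ in (5), and at most $1+K|B|^2/M^2$ in (6). So each bound fails with probability at most $e^{-M}$, and there are $2^M$ sets.

In (7), one user contributes at most 1 in absolute value, with mean $O(\bar\omega^2+1/M)$ and variance $O(t^2)$. The number of vectors with exactly $tM$ nonzero entries is at most $(2e/t)^{tM}\le e^{KN\delta(t+\delta)}$. Bernstein's inequality and a union bound give (7). ∎

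Whp the graph has at most $2dN$ edges. Consequently, for each $K$ there is $K'$ such that
$$\text{at most }e^{K'M\log\kappa}\text{ assignments differ from a given one in at most }KM\text{ users.}\tag{8}$$

### 3. From policies to equilibria

Given a pattern $\sigma$ and a policy, let $\Pi_\sigma$ be the law of the assignment in which all users follow the policy independently. We need two settings.

* **(I)** One fixed interior pair $(p,\pi)$, and one fixed pattern with $\lfloor pM\rfloor$ saturated units.
* **(II)** Under the assumptions of Lemma 2, all patterns with $p=p(\sigma)\in P$, each with its policy $\pi_p$.

For each unit $a$ and mark $m$, we count three groups of users whose edge to $a$ has mark $m$: the served leaves ($n^+_{a,m}$), the disconnected leaves ($n^-_{a,m}$), and the other users served by $a$. Their means are taken over both the instance and $\Pi_\sigma$. Interiority gives the following, uniformly in either setting:

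* At a saturated unit, the means of $n^\pm_{a,m}$ lie in $[c\kappa,K\kappa]$, and the mean load is within 2 of $C$.
* At an open unit, the mean load is at most $C-c\kappa$.

Let $\Delta_a$ be the sum of the absolute deviations of the counts at $a$ from their means, and put
$$Q=\sum_a\min(\Delta_a^2/\kappa,\ \kappa)+\frac{(U-\kappa MY)^2}{\kappa M}.$$

**Lemma 4.** *In either setting, whp the following hold for all the patterns concerned.*

*(a) $\Pi_\sigma(Q\ge t)\le e^{3M-ct}$ for all $t$.*

*(b) With $\Pi_\sigma$-probability at least $e^{-KM\log\kappa}$, the assignment is repairable. This means that it differs from an equilibrium in at most $KM$ users and satisfies $\sum_{\sigma_a=1}|L_a-C|\le KM$.*

*Proof.* (a) Under the joint law of the instance and the choices, the users are i.i.d. and each belongs to at most one group. The counts are thus multinomial. Their law is at most $K\sqrt N$ times that of independent Poisson variables with the same means.

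For these Poisson variables, $\min(\Delta_a^2/\kappa,\kappa)$ has an exponential tail, uniformly in $\kappa$. Hoeffding's inequality controls $U$, whose mean is $\kappa MY+o(M)$. By Cauchy–Schwarz, $e^{cQ}$ has joint expectation at most $e^M$ for small $c$. Markov's inequality and a union bound show that whp its $\Pi_\sigma$-expectation is at most $e^{3M}$ for every $\sigma$.

(b) Fix a mark of weight $w_{\min}$. Call the leaves with this mark at saturated units *buffers*. Let $b_a$ be their number at $a$, and $\theta\in[c,1-c]$ the probability that a buffer connects. Define $\Delta'_a\le\Delta_a$ by merging the two groups of buffers into one.

Reveal the choices of all other users. This determines $\Delta'$. By (a), with probability at least $1/2$ we have $\sum_a\min(\Delta_a'^2/\kappa,\kappa)\le KM$. Assume this event.

Fix a small constant $\eta$ and start from $B=\{a:\Delta'_a>\eta\kappa\}$, which has size at most $KM/\kappa$. For $a\notin B$, let $e_a$ count the users adjacent to both $a$ and $B$. While some unit has $e_a>\eta\kappa$, add it to $B$. Each step raises the left side of (6) by $e_a$. After $\lceil2M/\eta\kappa\rceil$ steps, the left side would be at least $2M$ and the right side at most $M+KM/\kappa$. So the process stops earlier, with $|B|\le KM/\kappa$.

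Let $R$ be the set of users adjacent to the final set $B$. By (5), $\sum_{u\in R}k_u\le KM$, and hence $\sum_{a\notin B}e_a\le KM$.

For a saturated unit $a\notin B$, let $n_a$ be the largest integer such that $n_aw_{\min}$, plus the load on $a$ of the non-buffers outside $R$, is at most $C$. Then
$$|n_a-\theta b_a|\le2w_{\max}(\Delta'_a+e_a+2).$$
For small $\eta$ this gives $0\le n_a\le b_a$, and $b_a$ is of order $\kappa$. Exactly $n_a$ buffers connect with probability at least
$$\frac1{b_a+1}\exp\Big\{-\frac{(n_a-\theta b_a)^2}{b_a\theta(1-\theta)}\Big\}.$$
These events are independent, and $\sum_{a\notin B}(\Delta_a'^2+e_a^2)/\kappa\le KM$. So all of them occur with probability at least $e^{-KM\log\kappa}$.

Open units outside $B$ are not overloaded, since $\eta$ is small. By (E2), we then have an equilibrium of the game with $B$ and $R$ removed. Restore the units of $B$ empty, and insert the users of $R$ by (E3). This changes at most $KM$ choices. The bound on the loads follows from $|B|\le KM/\kappa$ and $\sum_{u\in R}k_u\le KM$. ∎

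**Lemma 5.** *Let $D\subset[0,1]\times\mathbb R$ be compact and let $b>\max_D(s+g)$ be real. For large $\kappa$, whp the equilibria with $(p(\sigma(x)),U(x)/N)\in D$ have total weight at most $e^{bN}$.*

*Proof.* By compactness there are $\varepsilon>0$ and finitely many choices of multipliers such that, at each point of $D$, one choice gives $\Psi-\mu y+g(y)\le b-\varepsilon$. Let $z_u(\sigma)$ be the value of $z$ for user $u$. Bernstein's inequality shows that whp, for all these multipliers and all patterns,
$$\sum_u\log z_u(\sigma)\le N\,\mathbb E_{p(\sigma)}\log z+K\sqrt\kappa M.$$
An equilibrium with pattern $\sigma$ satisfies $\sum_a\lambda_{\sigma_a}L_a\le N\rho[\lambda_0(1-p)+\lambda_1p]+KM$. For the appropriate Gibbs policy we therefore have
$$\Pi_\sigma(x)\ge e^{\mu U-N\Psi-K\sqrt\kappa M}\ge W(x)\,e^{-N(b-\varepsilon)-K'\sqrt\kappa M}.$$
Sum over $x$, over the $2^M$ patterns and over the multipliers. ∎

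### 4. Representation as a spin system

For the rest of the Methods, $\rho$ is regular and coexistence holds. Extend $\mu(p)$ and $\lambda(p)$ from $P$ to Lipschitz functions on $[0,1]$. From now on, $z_u(\sigma)$ uses the multipliers $(\mu(p),0,\lambda(p))$ with $p=p(\sigma)$. Define
$$F_u(\sigma)=\log z_u(\sigma)-\mathbb E\log z_u(\sigma),\qquad H(\sigma)=\kappa M\varphi(p(\sigma))+\sum_uF_u(\sigma),$$
where $H$ is defined only for $p(\sigma)\in P$. Writing $\operatorname{dist}$ for the Hamming distance divided by $M$, we have $|F_u|\le K(1+k_u)$ and
$$|F_u(\sigma)-F_u(\sigma')|\le K(1+k_u)\Big(\sum_{a\in\partial u}|\sigma_a-\sigma'_a|+\operatorname{dist}(\sigma,\sigma')\Big).\tag{9}$$

**Proposition 6.** *Whp $|\log Z-\max H|\le KM\log\kappa$. Moreover, whp an equilibrium drawn from $\mathcal G$ satisfies*
$$p(\sigma(x))\in P,\qquad H(\sigma(x))\ge\log Z-KM,\qquad Q(x)\le KM\log\kappa,$$
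*where $Q$ refers to the pattern $\sigma(x)$.*

*Proof.* Let $p=p(\sigma)\in P$, and let $x$ be any assignment allowed by $\sigma$. The definition of the Gibbs policy gives
$$\log W(x)=H(\sigma)+\log\Pi_\sigma(x)+\lambda(p)\sum_{\sigma_a=1}(L_a-\rho\kappa)-D(x)+o(M).\tag{10}$$
Here $D/\kappa M$ is the gap between $g$ and its tangent at $y_p$, evaluated at $U/\kappa M$. Thus $0\le D\le KQ$.

By Lemma 4, the repairable assignments with $Q\le K'M\log\kappa$ have $\Pi_\sigma$-probability at least $\frac12e^{-KM\log\kappa}$. By (10) their total weight is at least $e^{H(\sigma)-KM\log\kappa}$. A repair changes $\log W$ by at most $KM$. So (8) gives $\log Z\ge\max H-KM\log\kappa$.

The law of large numbers at a single pattern gives $\max H\ge N\Phi-o(M)$. By Lemma 5, the equilibria with $p\notin P$ have total weight at most $e^{N(\Phi-c)}$, which is exponentially smaller than $Z$. Every other equilibrium satisfies
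$$W(x)\le e^{H(\sigma)+KM}\,\Pi_\sigma(x),\qquad\sigma=\sigma(x),$$
by (10). Summing over all $x$ gives the upper bound on $\log Z$. Summing over those with small $H(\sigma)$ gives the claim about $H$. Summing over those with large $Q$, and using Lemma 4(a), gives the claim about $Q$. ∎

For $0<\eta\le1$, call a unit $a$ *$\eta$-good* in an equilibrium $x$ if
$$p=p(\sigma(x))\in P,\qquad |U/\kappa M-y_p|\le\eta,\qquad\Delta_a\le\eta\kappa.$$
Otherwise call it *$\eta$-bad*. For $\kappa\ge\kappa_0(\eta)$, the bound on $Q$ shows that
$$\text{whp under }\mathcal G,\text{ the fraction of }\eta\text{-bad units is at most }K\delta/\eta^2.\tag{11}$$

### 5. Adding one user

Let $G$ be the instance, and let $G^+$ be $G$ with one more independent user $u$. A superscript $+$ refers to $G^+$, to which all the above results also apply. Write $Z(\cdot)$ for the weight of the equilibria with a given pattern or in a given event. A subscript $\eta$ adds the requirement that all neighbours of $u$ are $\eta$-good.

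**Lemma 7.** *There are $\eta_0$ and $K$ such that, for $\eta\le\eta_0$, $\kappa\ge\kappa_0(\eta)$, large $M$ and every $\sigma$,*
$$(1-K\eta)\,z_u(\sigma)\,Z_{\eta/2}(\sigma)\le Z^+_\eta(\sigma)\le(1+K\eta)\,z_u(\sigma)\,Z(\sigma).\tag{12}$$

*Proof.* A good open unit has spare capacity at least $c\kappa$. A good saturated unit has a disconnected leaf of weight $w_{\min}$, so it is available to nobody. Hence, when all neighbours of $u$ are good, she has no profitable move from any allowed choice. We treat her allowed choices one at a time.

If $u$ is disconnected or uses an open unit, delete her. This operation and its inverse preserve equilibrium and the pattern. If her value is $v$, the ratio of the weights is $e^{\mu(p)v}(1+O(\eta))$, by (4) and the condition on $U$.

If $u$ uses a saturated unit $a$ through the mark $m=(v,w)$, delete her and connect one disconnected leaf of mark $m$ at $a$. The inverse operation disconnects a served leaf of mark $m$ and puts $u$ in its place. Loads and total value do not change, so both operations preserve equilibrium, pattern and weight. There are $n^-_{a,m}$ ways to perform the first and $n^+_{a,m}$ ways to perform the second. Double counting gives the factor
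$$n^+_{a,m}/n^-_{a,m}=e^{\mu(p)v-\lambda(p)w}(1+O(\eta)).$$

Each operation changes $U$ and $\Delta_a$ by $O(1)$. It therefore takes $\eta/2$-good units to $\eta$-good ones, and $\eta$-good units to $2\eta$-good ones. Summing over the allowed choices gives (12). ∎

Let $Z^{a,m}$ refer to $G$ with one extra leaf of mark $m$ at $a$. If the event $A$ depends only on the pattern outside $\partial u$, then
$$cZ(A)\le Z^+(A)\le Z(A)+\sum_{a\in\partial u}Z^{a,m_{ua}}(A).\tag{13}$$
The lower bound follows from (E3). For the upper bound, delete $u$ if she is disconnected, and otherwise delete her unused edges.

Finally, exchangeability of the users, together with (5) and (11), gives
$$\mathbb E\big[k_u\,\mathcal G^+(u\text{ has an }\eta_0\text{-bad neighbour})\big]\le K\delta+o(1).\tag{14}$$

## Results

### 1. The entropy at every utility

Let $\mathcal N(I)$ be the number of equilibria with $U/N\in I$.

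**Theorem 1.** *Let $\rho$ be regular, let $I$ be an interval and let $b\in\mathbb R$. For all sufficiently large $\kappa$, whp:*

* *if $I$ is closed and $b>\sup_Is$, then $\mathcal N(I)\le e^{bN}$;*
* *if $I$ is open and $b<\sup_Is$, then $\mathcal N(I)\ge e^{bN}$.*

*In particular, a closed interval on which $s=-\infty$ contains no equilibrium utility.*

*Proof.* The first claim is Lemma 5 with $g=0$.

For the second, (2) and Lemma 1(c) give an interior pair and an $\varepsilon>0$ with $h>b+2\varepsilon$ and $[Y-2\varepsilon,Y+2\varepsilon]\subset I$. Use setting (I). Under the joint law, $-\log\Pi_\sigma(x)$ is a sum of $N$ i.i.d. nonnegative variables with mean $h+o(1)$ and bounded second moment. Its lower tail is therefore exponentially small. So, whp, the conditions
$$\Pi_\sigma(x)\le e^{-N(h-\varepsilon)},\qquad|U/N-Y|\le\varepsilon$$
fail with $\Pi_\sigma$-probability at most $e^{-cN}$.

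For large $\kappa$ this is much smaller than the probability in Lemma 4(b). Hence at least $\frac12e^{N(h-\varepsilon)-KM\log\kappa}$ repairable assignments satisfy both conditions. A repair changes $U/N$ by at most $K/\kappa$, and (8) completes the proof. ∎

As $M\to\infty$ and then $\kappa\to\infty$, the set of equilibrium utilities per user thus converges to $\{s\ge0\}$. The price of anarchy converges to the ratio of its largest and smallest points.

The theorem also proves a gap of the kind argued for heuristically in [1]. Suppose $v+w=w_0$ on all edges and $\rho>w_{\min}$. Feasible pairs satisfy $Y+\rho p\le w_0$, so $Y\ge w_0-\rho+\varepsilon$ forces $p\le1-\varepsilon/\rho$. For large $d$, almost every user then has an open neighbour of value $v_{\max}$. Hence $s=-\infty$ on $[w_0-\rho+\varepsilon,\ v_{\max}-\varepsilon]$ once $d$ is large.

### 2. Where coexistence occurs

A *top* neighbour of a user is one of maximal value. For a random type, let $y^+$ be the expected top value and $\rho^+=\ell(1)$ the expected largest weight. Let $\rho^*$ be the expected largest weight among the top neighbours, and $\rho^{\rm top}$ the expected sum of their weights. Empty maxima are zero. Ties have positive probability, so $\rho^*<\rho^{\rm top}$ in every ensemble.

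**Proposition 8.** *(a) Suppose that $v\ge v'$ implies $w\ge w'$ on the support of $\nu$. For every $g$, including $g=0$, there is $\varepsilon>0$ such that coexistence holds for $\rho^+<\rho<\rho^++\varepsilon$.*

*(b) Let $\nu$ and $d$ be arbitrary, and let $\rho^*<\rho<\rho^{\rm top}$. There is $\varepsilon>0$ such that, for every $y_0\in(y^+-\varepsilon,y^+)$, we have $s(y_0)\ge0$, and coexistence holds for $g(y)=-A(y-y_0)^2$ with $A$ large.*

*Proof.* Let $\pi^{\rm top}$ choose uniformly among the top neighbours, and let $h_0$ be its entropy. At $p=0$ every policy has $Y=y^+$ and $h\le h_0$.

(a) For $\rho>\rho^+$, no pair with $p=1$ is feasible. At $p=1/2$, the policy $\pi^{\rm top}$ has $\Lambda_1=\rho^+/2$. Breaking ties in favour of saturated units shows that $\ell(1/2)>\rho^+$. So for $\rho=\rho^+$, the policy $\pi_{1/2}$ of (4) exists. It has full support and hence differs from $\pi^{\rm top}$. Its unique optimality gives
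$$\varphi(1/2)>h_0+g(y^+).$$
This persists for slightly larger $\rho$. The pair $(1/2,\pi_{1/2})$ is then feasible, because its total load is at most $\rho^+<\rho$. So $p=0$ is not optimal.

(b) Let $\pi'$ choose a heaviest saturated top neighbour when there is one, and otherwise follow $\pi^{\rm top}$. For small $p>0$,
$$\Lambda_1(p,\pi^{\rm top})\le\rho^*p<\rho p<\rho^{\rm top}p+O(p^2)=\Lambda_1(p,\pi').$$
Modify both policies by disconnecting leaves at saturated units with the same small probability. Some mixture of the two has $\Lambda_1=\rho p$ and total load at most $\rho^*$, so it is feasible. Varying the probability gives every $Y$ in an interval $[y^+-\varepsilon,y^+]$.

If $Y\ge y^+-2\varepsilon$, a user misses her top value with probability at most $2\varepsilon$. The total load is then at most $\rho^*+2\varepsilon w_{\max}$, which excludes $p=1$ for small $\varepsilon$. If $Y<y^+$, then $p=0$ is excluded. As $A\to\infty$, all maximizers in (1) have $y\to y_0$, because $s$ is bounded above. ∎

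Part (a) covers equal weights and the perfectly correlated ensemble of [1].

### 3. The Parisi term

For $p\in P$, let $\tau_j=(\sigma_j-p)/\sqrt{p(1-p)}$. Given the marks of a user and the multipliers (4), expand
$$\log z=\sum_{S\subset\{1,\dots,k\}}\hat f(S)\prod_{j\in S}\tau_j,\qquad\text{and set}\qquad\xi(t)=\mathbb E\sum_{S\ne\emptyset}\hat f(S)^2\,t^{|S|}.$$
The function $\xi$ is entire with nonnegative coefficients, and $\xi(1)>0$ by (3). Let $X$ be the centred Gaussian field on patterns with covariance $M\xi(\tau\cdot\tau'/M)$.

Let $\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For a nondecreasing left-continuous $\zeta:[0,1]\to[0,\infty)$, let $B_\zeta(\alpha)$ be centred Gaussian with covariance $\xi'(\zeta(\alpha\wedge\alpha'))$. With $\sum_\tau$ running over the two values of one spin, define
$$\mathcal P_\beta(\vartheta)=\inf_\zeta\Big\{\mathbb E\log\int\sum_\tau e^{\beta B_\zeta(\alpha)\tau-\frac{\beta^2}2\xi'(\zeta(1))\tau^2+\vartheta\tau}\,d\mathfrak R(\alpha)+\frac{\beta^2}2\int_0^1\big(\zeta\xi'(\zeta)-\xi(\zeta)\big)\Big\},$$
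$$\mathcal E(p)=\inf_{\beta>0,\ \vartheta\in\mathbb R}\Big\{\frac{\mathcal P_\beta(\vartheta)}\beta+\frac{\beta\,\xi(1)}2\Big\},\qquad\mathcal E=\max_{p\in\mathcal K}\mathcal E(p).$$

**Theorem 2.** *Let $\rho$ be regular and assume coexistence. Then $\mathcal E>0$. For every $\varepsilon>0$ and all sufficiently large $\kappa$, whp*
$$\Big|\frac1N\log Z-\Phi-\frac{\mathcal E}{\sqrt\kappa}\Big|\le\frac\varepsilon{\sqrt\kappa}.$$

*Proof.* A *slice* is a set of patterns with a given value of $p(\sigma)$. Suppose that a centred Gaussian field has increments of variance at most $KM\operatorname{dist}(\sigma,\sigma')$. There are only $4^M$ pairs of patterns, so
$$\text{its expected largest increment over distance at most }t\text{ is at most }KM\sqrt t.\tag{15}$$

*The Gaussian ground state.* By [10, Theorem 1.1 and Lemma 2.2], applied to scalar spins after rescaling, $\mathcal P_\beta$ is convex, and for locally Lipschitz $\Gamma$,
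$$\frac1M\mathbb E\log\sum_\sigma e^{\beta X-\frac{\beta^2M}2\xi(|\tau|^2/M)+M\Gamma(\bar\tau)}\longrightarrow\sup_m\inf_\vartheta\{\mathcal P_\beta(\vartheta)-m\vartheta+\Gamma(m)\}.$$
The hypotheses hold because $\xi$ is smooth, vanishes at 0, and is nondecreasing and convex on $[0,\infty)$.

Take $\Gamma(m)=-A|m|$. By convex duality, the right side is $\inf_{|\vartheta|\le A}\mathcal P_\beta(\vartheta)$. Let $f_M(\beta)$ be $M^{-1}\mathbb E\log\sum e^{\beta X}$ over the slice nearest to $p$. By (15) and a count of Hamming balls, the slice $\bar\tau=m$ has free energy at most $f_M(\beta)+K_\beta\sqrt{|m|}+o(1)$. Gaussian concentration lets us exchange the expectation with the maximum over the $M+1$ slices. So the left side equals
$$f_M(\beta)-\beta^2\xi(1)/2+O_\beta(1/A)+o(1).$$
Letting $A\to\infty$ gives $f_M(\beta)\to\inf_\vartheta\mathcal P_\beta(\vartheta)+\beta^2\xi(1)/2$.

The quantity $f_M(\beta)/\beta$ exceeds $M^{-1}\mathbb E\max X$ on the slice by an amount in $[0,\beta^{-1}\log2]$. This normalized maximum therefore tends to $\mathcal E(p)$.

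Random sampling gives $e^{cM}$ points of the slice with pairwise overlaps in $[-\frac12,\frac12]$. On this interval $\xi\le\xi(1)/2$. Sudakov's inequality yields $\mathcal E(p)>0$.

*Comparison with a Gaussian field.* Let $\tilde X$ be centred Gaussian with covariance $M\,\mathbb E F_u(\sigma)F_u(\sigma')$. Put $\Theta(f)=\theta^{-1}\log\sum_\sigma e^{\theta f(\sigma)}$, where $p(\sigma)\in P$, and
$$H_t=\kappa M\varphi+\sqrt t\sum_uF_u+\sqrt{(1-t)N/M}\,\tilde X.$$
With $F'$ an independent copy of $F_u$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Theta(H_t)=\frac12\sum_u\mathbb E\Big[t^{-1/2}\,\Theta'(H_t)[F_u]-\Theta''(H_t)[F',F']\Big].$$
Expand both terms around $H_t-\sqrt tF_u$, which is independent of $F_u$ and $F'$. The first-order term has mean zero and the second-order terms cancel. The third derivative of $\Theta$ is at most $K\theta^2$ with respect to the supremum norm. So the derivative above is $O(N\theta^2)$.

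Also $0\le\Theta-\max\le M\theta^{-1}\log2$. Taking $\theta=\kappa^{-1/3}$ gives
$$\mathbb E\max H=\mathbb E\max(\kappa M\varphi+\sqrt\kappa\,\tilde X)+O(\kappa^{1/3}M).$$

*Evaluation.* By (9), the field $\tilde X$ satisfies (15). On a slice within $1/M$ of $p$, the labels that a user sees under two patterns are asymptotically independent pairs with correlation $\tau\cdot\tau'/M$. Hence the increment variances of $\tilde X$ and $X$ on that slice differ by $o(M)$, uniformly.

If the increment variances of two centred Gaussian vectors of length $n$ differ by at most $\gamma$, their expected maxima differ by at most $\sqrt{\gamma\log n}$ [18]. So the normalized expected maximum of $\tilde X$ on the slice also tends to $\mathcal E(p)$. By (15), the convergence is uniform on $P$ and $\mathcal E(p)$ is continuous. Gaussian concentration over the slices now gives
$$\frac1M\mathbb E\max H=\max_{p\in P}\big[\kappa\varphi(p)+\sqrt\kappa\,\mathcal E(p)\big]+O(\kappa^{1/3})+o(1).$$
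By Lemma 2 and continuity, the maximum on the right differs from $\kappa\Phi+\sqrt\kappa\,\mathcal E$ by at most $\varepsilon\sqrt\kappa/2$ for large $\kappa$. The Efron–Stein inequality gives $\operatorname{Var}(\max H)=O(N)$. Proposition 6 completes the proof. ∎

### 4. Replica symmetry breaking

Choose units $a_1,a_2,\dots$ independently and uniformly. With variances and covariances taken under $\mathcal G$, put
$$V_n=\mathbb E\frac1M\sum_a\operatorname{Var}(\sigma_a\mid\sigma_{a_1},\dots,\sigma_{a_n}),\qquad\chi_n=\mathbb E\frac1{M^2}\sum_{a,b}\operatorname{Cov}(\sigma_a,\sigma_b\mid\sigma_{a_1},\dots,\sigma_{a_n})^2.$$
The expectation includes the observed states. Two random units are far apart in the graph, so replica symmetry requires $\chi_0\to0$.

**Theorem 3.** *Let $\rho$ be regular and assume coexistence. For all sufficiently large $\kappa$,*
$$\liminf_{M\to\infty}V_0\ge\frac c{\sqrt\kappa},\qquad\lim_{n\to\infty}\limsup_{M\to\infty}V_n\le\frac{K\log\kappa}\kappa.$$
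*Consequently $\liminf_M\chi_0>0$. The expected variance, given the instance, of the overlap $\sigma^1\cdot\sigma^2/M$ of two independent equilibria also stays bounded away from zero.*

*Proof.* **Step 1: the total variance.** Apply Theorem 2 and Proposition 6 to $G^+$. Since $\varphi\le\Phi$, whp the sum of the terms $F$ over all users, at a sampled pattern, is at least $\frac12\mathcal E\sqrt\kappa M$. By exchangeability, the added user satisfies $\mathbb E\langle F_u\rangle^+\ge c/\sqrt\kappa$. On the other hand, $\mathbb E\langle F_u\rangle=0$, because $u$ is independent of $G$. Therefore
$$\frac c{\sqrt\kappa}\le\mathbb E\sum_{\sigma,\sigma'}\mathcal G^+(\sigma)\,\mathcal G(\sigma')\,|F_u(\sigma)-F_u(\sigma')|.$$
By (14), the equilibria of $G^+$ in which $u$ has an $\eta_0$-bad neighbour contribute at most $K\delta+o(1)$. For the others, (12) and (13) give $Z^+_{\eta_0}(\sigma)/Z^+\le K(1+k_u)\mathcal G(\sigma)$. By (9) they contribute at most $K\,\mathbb E\langle\operatorname{dist}(\sigma,\sigma')\rangle=2KV_0$. Since $\delta\ll\kappa^{-1/2}$, the first bound follows.

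**Step 2: pinning.** Revealing a binary variable $\sigma_b$ lowers the expected variance of $\sigma_a$ by $\operatorname{Cov}(\sigma_a,\sigma_b)^2/\operatorname{Var}\sigma_b$. Hence $V_n-V_{n+1}\ge4\chi_n$. Given $n_0$, we can therefore choose $n\in[n_0,2n_0)$, depending on $M$, with
$$\chi_n+\chi_n^+\le1/n_0.$$
Call a term *negligible* if its mean absolute value tends to zero as $M\to\infty$ and then $n_0\to\infty$. We fix a small $\eta\le\eta_0$ later. Only constants written $K_\eta$ depend on it.

Let $A$ range over the events that specify $\sigma_{a_1},\dots,\sigma_{a_n}$, and draw $A$ according to $\mathcal G$. Under $\mathcal G_A=\mathcal G(\cdot\mid A)$, define
$$m_a(i)=\mathcal G_A(\sigma_a=i),\qquad r_a=m_a(0)m_a(1),\qquad\epsilon_a=\mathcal G_A(a\text{ is }\eta/2\text{-bad}).$$
Let $p_A$ be the mean of $p(\sigma)$ and $\chi_A$ the mean squared covariance. Then $\mathbb E\bar r=V_n$, and $\mathbb E\bar\epsilon\le K_\eta\delta+o(1)$ by (11).

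The covariance matrix of the pattern has operator norm at most $M\sqrt{\chi_A}$. So for every event $E$,
$$\frac1M\sum_b\operatorname{Cov}_A(\mathbb 1_E,\sigma_b)^2\le\operatorname{Var}_A(\mathbb 1_E)\sqrt{\chi_A}.\tag{16}$$
The variance of $p(\sigma)$ under $\mathcal G_A$ is at most $\sqrt{\chi_A}$. The distance between two independent samples has mean $2\bar r$ and variance at most $2\sqrt{\chi_A}$.

**Step 3: a statistic, and its upper bound.** In $G^+$, draw $x^1$ from $\mathcal G^+$. Draw $x^2$ from $\mathcal G^+$ conditioned to have the same states at $a_1,\dots,a_n$. Let $\sigma^1,\sigma^2$ be their patterns, let $t=\operatorname{dist}(\sigma^1,\sigma^2)$, and put
$$\omega_a=(\sigma^1_a-\sigma^2_a)\,\mathbb 1[a\text{ is }\eta\text{-good in both }x^1\text{ and }x^2].$$
If $\partial u=\{a,b\}$, let $J_u(p)$ be the coupling of the Example, computed with $\mu(p)$ and $\lambda(p)$. Define
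$$T=\mathbb E\Big[\mathbb 1[k_u=2]\ \frac{J_u(p(\sigma^1))\,\omega_a\omega_b}{t+\delta}\Big].$$
Exchangeability lets us average over all the users of $G^+$. Then (7) gives
$$T\le K\,\mathbb E\Big[\sqrt{\delta(t+\delta)}+\bar\omega^2/\delta\Big]+o(1).$$
By (11), whp $|\bar\omega|\le|p(\sigma^1)-p(\sigma^2)|+K_\eta\delta$, and the first term is negligible. Since $\mathbb Et=2V_n^+$,
$$T\le K\sqrt{\delta V_n^+}+K_\eta\delta+\text{negligible}.\tag{17}$$

**Step 4: the same statistic seen from $G$.** We may assume that $a$ and $b$ are not pinned, at a cost $o(1)$. For $\sigma\in A$ put
$$R(\sigma)=\frac{Z^+_\eta(\sigma)}{Z(A)},\qquad\Omega=\frac Z{Z^+}\cdot\frac{Z(A)}{Z^+(A)}.$$
By (12) and (13), $R\le K\mathcal G_A$ and $\Omega\le K$. Events with $Z(A)=0$ do not contribute, by (12). Given $G$, $u$ and the pinned units, the mean of the statistic is exactly
$$\sum_A\mathcal G(A)\,\Omega\sum_{\sigma^1,\sigma^2\in A}R(\sigma^1)R(\sigma^2)\,\frac{J_u(p(\sigma^1))(\sigma^1_a-\sigma^2_a)(\sigma^1_b-\sigma^2_b)}{t+\delta}.$$
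By Step 2, replacing $p(\sigma^1)$ by $p_A$ and $t$ by $2\bar r$ causes a negligible error. Write $J=J_u(p_A)$, and let $R_{ij}$ be the sum of $R(\sigma)$ over $\sigma_a=i$, $\sigma_b=j$. The inner sum becomes
$$\frac{2J\,(R_{11}R_{00}-R_{10}R_{01})}{2\bar r+\delta}.$$

The pair $(a,b)$ is uniform and independent of $(G,A)$. Apply (16) to the events $\{\sigma_a=i\}$ and $\{a\text{ is }\eta/2\text{-bad}\}$, and likewise with $a$ and $b$ exchanged. Lemma 7 then gives, up to negligible terms and with $z_{ij}$ evaluated at $p_A$,
$$(1-K\eta)z_{ij}\big[m_a(i)m_b(j)-\epsilon_am_b(j)-m_a(i)\epsilon_b\big]_+\le R_{ij}\le(1+K\eta)z_{ij}\,m_a(i)m_b(j).$$
For nonnegative numbers, $(x-x')_+(y-y')_+\ge xy-x'y-xy'$. It follows that
$$|R_{11}R_{00}-z_{11}z_{00}r_ar_b|\le K\eta\,r_ar_b+K(\epsilon_ar_b+r_a\epsilon_b)+\text{negligible}.$$
The same bound holds for $|R_{10}R_{01}-z_{10}z_{01}r_ar_b|$. Averaging the errors over $a$ and $b$, we obtain
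$$T\ge\mathbb E\Big[\mathbb 1[k_u=2]\,\frac{2\Omega J^2r_ar_b}{2\bar r+\delta}\Big]-K\eta V_n-K_\eta\delta-\text{negligible}.\tag{18}$$

**Step 5: a lower bound on $\Omega$.** Lemma 7, applied to a leaf, gives $Z^{a,m}_{\eta_0}(\sigma)\le K_1Z(\sigma)$ for a constant $K_1$. Given $(G,A)$, call $a$ *tame* if, for every mark $m$,
$$Z^{a,m}\le2K_1Z\qquad\text{and}\qquad Z^{a,m}(A)\le2K_1Z(A).$$
If $a$ and $b$ are tame, then $\Omega\ge c$ by (13).

Let $e_{a,m}$ be the probability that $a$ is $\eta_0$-bad in the instance with the extra leaf. If the first inequality fails, then $e_{a,m}\ge1/2$. If it holds, the equilibria in which $a$ is bad have total weight at most $2K_1Ze_{a,m}$. Each $A$ that violates the second inequality contains at least $K_1Z(A)$ of this weight. In both cases, the $\mathcal G$-probability that $a$ fails the test for $m$ is at most $2e_{a,m}$.

With probability at least $c$, the user $u$ is a leaf of mark $m$ at a uniform unit. So (14) shows that the fraction $\gamma$ of units that are not tame satisfies $\mathbb E\gamma\le K\delta+o(1)$.

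In (18), keep only tame $a,b$ and a pair of marks satisfying (3). The expectation is then at least
$$c\,\mathbb E\frac{(\bar r-\gamma)_+^2}{2\bar r+\delta}-o(1)\ge c\,\mathbb E\Big[\frac{\bar r}2-\frac\delta4-\gamma\Big]-o(1),$$
where $c$ does not depend on $\eta$. Now fix $\eta$ small enough to absorb the term $K\eta V_n$ in (18). This gives
$$T\ge cV_n-K\delta-\text{negligible}.\tag{19}$$

**Step 6: conclusion.** The sequence $V_n$ is nonincreasing in $n$. By (17) and (19), $V_\infty=\lim_n\limsup_MV_n$ satisfies
$$V_\infty\le K\sqrt{\delta V^+_\infty}+K\delta.$$
Let $V^*\le1/4$ be the supremum of $V_\infty$ over all sequences $N=\kappa M+O(1)$. This class is closed under adding one user, and neither the constants nor the threshold on $\kappa$ depend on the sequence. Hence $V^*\le K\sqrt{\delta V^*}+K\delta$, which gives $V^*\le K'\delta$. This is the second bound.

Next, (16) for the unconditioned measure gives
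$$V_0-V_n=\mathbb E\frac1M\sum_a\sum_A\frac{\operatorname{Cov}(\sigma_a,\mathbb 1_A)^2}{\mathcal G(A)}\le2^n\sqrt{\chi_0}.$$
For large $\kappa$ and a suitable fixed $n$, the left side stays bounded away from zero. So does $\chi_0$.

Finally, let $\Sigma$ be the covariance matrix of the pattern under $\mathcal G$. The variance of the overlap is $M^{-2}(\|\Sigma\|_F^2+2\langle\sigma\rangle^{\mathsf T}\Sigma\langle\sigma\rangle)$, whose expectation is at least $\chi_0$. ∎

## Discussion

At large capacity, the number of equilibria at each utility is described to leading order by a saturated fraction and three multipliers. Under coexistence, the identity of the saturated units is decided at the next order by a spin glass near its ground state. Theorem 3 shows that nearly all the uncertainty about these units is collective, since a bounded number of distant observations removes all but a fraction $O(\log\kappa/\sqrt\kappa)$ of it. The independence assumption behind Belief Propagation therefore fails in this region.

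This separates finding an equilibrium from producing a typical one. By (E3), the first task takes one pass through the users. Now suppose that every user decides from a neighbourhood of bounded radius, using independent random seeds placed on the vertices. The resulting pattern has $\chi_0\to0$. If two random patterns can be coupled at mean distance $\varepsilon$, their values of $\chi_0$ differ by at most $2\varepsilon$. Under the assumptions of Theorem 3, no such protocol reproduces the pattern of a sample from $\mathcal G$ up to $o(M)$ errors.

The thresholds on $\kappa$ are not explicit, so the theorems do not assess the numerical results of [1] at their particular sizes. The proofs use users of degree one, and do not cover graphs in which all users have the same degree. We have not determined the number of levels of replica symmetry breaking, nor whether Belief Propagation is exact at large fixed $\kappa$ outside the coexistence region.
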